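\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\pro}{\mathcal{P}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\fam}{\mathcal{L}}
\newcommand{\KA}{\mathbf{KA}}
\newcommand{\known}{\mathbf{K}}
\newcommand{\no}{\mathbf{not}\,}
\newcommand{\ki}{$\mathbf{K}$-interpretation}
\newcommand{\hi}{\hat{I}}
\newcommand{\OB}[1]{\mathit{OB}_{\ont,#1}}
\newcommand{\rh}{\mathit{head}(r)}
\newcommand{\prb}{\mathit{body}^+(r)}
\newcommand{\nrb}{\mathit{body}^-(r)}
\newcommand{\rbf}{\mathit{Body}(r)}
\newcommand{\kci}{\K_{\mathit{comp}}(\hi)}
\newcommand{\kli}{\K_{\fam}(\hi)}
\newcommand{\prule}{\pro_{\mathit{rule}}}
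\newcommand{\lk}{\mathit{Loops}(\K)}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbb{E}}

\title{On the Number of Loop Formulas Needed for\\ Hybrid MKNF Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid MKNF Knowledge Bases (HMKNF-KBs) join nonmonotonic rules with an
ontology. Conflict-driven solving for them rests on a characterization of MKNF
models by a completion and one formula for each loop of a dependency graph. A
ground rule base with $n$ atoms can have $2^n-1$ loops. We repair this
characterization, which can fail for non-Horn ontologies, and prove that
$O(\gamma^n/n^{\theta})$ loops, chosen from the knowledge base alone, always
suffice. Here $\gamma=1.7087\ldots$ and $\theta\approx0.181$. The bound is optimal
up to a constant factor, already for normal logic programs, and its base is
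optimal even for programs of linear size. If negation is excluded from rules, or
if positive bodies are, the optimal base is the golden ratio. We also give a
randomized learning rule that needs no dependency graph and meets the general
bound in expectation. These bounds count loop formulas, not individual nogoods
or running time.
\end{abstract}

\section{Introduction}

Many applications have to combine a terminology, which is never assumed to be
complete, with regulations that draw conclusions from missing information. A
clinical system, for instance, may classify a patient by means of an ontology and
then recommend a drug unless a contraindication is known. Hybrid MKNF Knowledge
Bases (HMKNF-KBs), due to \citet{motik2010}, support such reasoning. They pair an
ontology with rules in the style of answer set programming (ASP), and each
component may use whatever the other derives.

The most successful ASP solvers are conflict-driven \citep{gebser2012}. They rely
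on the fact that answer sets are the models of a program's completion that
satisfy its loop formulas \citep{lin2004,lee2003}. \citet{kinahan2024} carried
this approach over to HMKNF-KBs. Their Theorem~2 states that a set of atoms is
induced by an MKNF model exactly when it satisfies a completion and the formulas
for all loops of a dependency graph. With $n$ atoms there can be $2^n-1$ loops.
The graph is assumed to be supplied, and the generation of loop nogoods is left
for future work.

In ASP, the number of loop formulas has been reduced by passing to
\emph{elementary} loops \citep{gebser2005,gebser2011} and then to \emph{proper}
loops \citep{ji2014,ji2015}. To our knowledge, no general bound of the form $c^n$
with $c<2$ was known, with or without an ontology. For disjunctive programs, no
selection among the elementary loops can give one (Example~\ref{ex:elementary}).

This paper determines, up to a constant factor, how many loops a ground HMKNF-KB
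needs in the worst case. We begin with a counterexample to the theorem of
\citet{kinahan2024}, which uses a disjunctive ontology, and a repair that is valid
for all ontologies. Our main result, Theorem~\ref{thm:main}, is that the repaired
equivalence already holds for some family of
\[
  O(\gamma^n/n^{\theta})\ \text{loops},\qquad
  \gamma=1.7087\ldots,\quad \theta\approx0.181,
\]
and that this order of growth is optimal. The family depends on the knowledge
base, but not on the interpretation being tested. The saving comes from the atoms
that an interpretation makes false. They can be added to an unfounded set freely,
so one well-chosen set can exclude many interpretations for different reasons.

We then determine the optimal base for every combination of disjunctive heads,
positive bodies and negation. It is always $\gamma$, the golden ratio, or $1$
(Theorem~\ref{thm:classes}). After translating the characterization into nogoods,
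we show that a solver can meet the general bound in expectation without any
dependency graph (Theorem~\ref{thm:solver}). It only has to enlarge each unfounded
set that it finds by a random subset of the false atoms.

\section{Preliminaries}

\noindent{\bf Minimal Knowledge and Negation as Failure (MKNF):}

The logic MKNF \citep{lifschitz1991} adds the operators $\known$ and
$\mathbf{not}$ to first-order logic. Formulas are evaluated in triples $(I,M,M')$,
where $I$ is a first-order interpretation and $M,M'$ are sets of such
interpretations. For a first-order sentence $\chi$, the formula $\known\chi$ holds
if every member of $M$ satisfies $\chi$, and $\no\chi$ holds if some member of
$M'$ does not. As in \citet{motik2010}, all interpretations obey the standard name
assumption, and entailment refers to these interpretations.

In the formulas we consider, every atom is in the scope of a modal operator, so we
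omit $I$. A nonempty set $M$ is an \emph{MKNF model} of such a formula if $(M,M)$
satisfies it and $(M'',M)$ satisfies it for no $M''\supsetneq M$.

\medskip
\noindent{\bf Hybrid MKNF Knowledge Bases (HMKNF-KBs):}

An HMKNF-KB $\K=(\pro,\ont)$ has an ontology $\ont$, with first-order translation
$\pi(\ont)$, and a finite rule base $\pro$. Like \citet{kinahan2024}, we take rule
bases to be ground throughout. A rule $r$ is given by finite sets of atoms
$\rh\neq\emptyset$, $\prb$ and $\nrb$. It is written
$\bigvee\rh\leftarrow\prb,\neg\nrb$, where $\neg C$ lists the negations of the atoms
in $C$. We put $\rbf=\bigwedge\prb\wedge\neg\bigvee\nrb$. The MKNF models of $\K$
are those of
\[
 \pi(\K)=\known\pi(\ont)\wedge\bigwedge_{r\in\pro}
 \Big(\bigwedge_{a\in\prb}\known a\wedge\bigwedge_{a\in\nrb}\no a
 \ \supset\bigvee_{a\in\rh}\known a\Big).
\]
A rule base is \emph{normal} if each head is a single atom. A \emph{logic program}
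is an HMKNF-KB with an empty ontology and no equality atoms.

We write $\KA$ for the set of atoms occurring in $\pro$, and $n=|\KA|$ for the
\emph{number of atoms} of $\K$. The size of $\ont$ plays no part in our upper
bounds. For $S\subseteq\KA$, let $\OB{S}=\{\pi(\ont)\}\cup S$. A \emph{\ki} is a set
$\hi\subseteq\KA$, read as the truth assignment that makes exactly its members
true. A nonempty set $M$ of interpretations \emph{induces} the set of atoms of
$\KA$ that are true throughout $M$.

\medskip
\noindent{\bf Counting Subsets:}

Let $H$ be the binary entropy function, and let $\alpha=0.7729\ldots$ be the
positive solution of $H(\alpha)=\alpha$. Put
\[
 \gamma=2^{\alpha},\qquad
 \theta=\frac{1}{2+2\log_2\frac{\alpha}{1-\alpha}},\qquad
 \varphi=\frac{1+\sqrt5}{2}.
\]
Let $k=k_n$ be the largest integer with $2^k\le\binom nk$, and let $N=N_n=2^k$.

\begin{lemma}\label{lem:count}
We have $N_n=\Theta(\gamma^n/n^{\theta})$. For all sufficiently large $n$, we have
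$3n/4\le k\le 4n/5-1$, and an $n$-element set has
\begin{enumerate}
\item fewer than $3N$ subsets of size greater than $k$,
\item at most $8\cdot4^iN$ subsets of size $k-i$, for $0\le i\le k$, and
\item at most $N$ subsets of size at most $n/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=\alpha n+d$ with $d=O(\log n)$, Stirling's formula gives
\[
 \log_2\tbinom nj-j=-d\Big(1+\log_2\frac{\alpha}{1-\alpha}\Big)-\tfrac12\log_2n+O(1).
\]
Since $\binom nj2^{-j}$ decreases for $j\ge n/3$, it follows that
$k=\alpha n-\theta\log_2n+O(1)$. This gives the order of $N$ and the range of $k$.

By the choice of $k$, we have $\binom n{k+1}<2N$. Claim~1 follows because
$\binom n{j+1}\le\frac13\binom nj$ for $j\ge3n/4$. Claim~2 follows because
$\binom n{j-1}\le4\binom nj$ for $j\le4n/5$. The number in claim~3 is at most
$2^{H(1/5)n}$, and $H(1/5)<3/4$.
\end{proof}

\section{Dependency Graph}

Loops are taken from a graph that records which atoms may help to derive which
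others. We use the graph of \citet{kinahan2024}.\footnote{They confine the second
kind of edge to atoms whose predicates occur in $\pi(\ont)$. We use all of $\KA$,
so that derivations through equality are covered. When the other atoms take no
part in entailment, the two definitions agree.}

\begin{definition}\label{def:graph}
A \emph{dependency graph} $G(\K)$ is a directed graph on $\KA$ that has an edge
from $a$ to $b$ whenever
\begin{enumerate}
\item $a\in\rh$ and $b\in\prb$ for some $r\in\pro$, or
\item some $S\subseteq\KA\setminus\{a\}$ with $b\in S$ satisfies
$\OB{S}\not\models\bot$, $\OB{S}\models a$ and $\OB{S\setminus\{b\}}\not\models a$.
\end{enumerate}
A \emph{loop} is a nonempty set $L$ such that for all $a,b\in L$ there is a path
of positive length from $a$ to $b$ within $L$. The set of loops is $\lk$.
\end{definition}

The \emph{components} of a set $L\subseteq\KA$ are the strongly connected
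components of the subgraph induced by $L$. Each is either a loop or a single atom
with no edge to itself. The definition permits additional edges, and our results
hold for every choice of graph. The upper bounds use only its loops, while the
lower bounds apply to arbitrary sets of atoms.

\section{Completion and Loop Formulas}

We first establish a characterization of MKNF models that is correct for all
ontologies. We then ask how many of its loop formulas are needed.

\subsection{Completion}

A set $S\subseteq\KA$ is \emph{saturated} if $\OB{S}$ is consistent and entails no
atom of $\KA\setminus S$. Since entailment is monotone, the intersection of a
nonempty family of saturated sets is saturated. The following definition spells out
the three parts of the completion of \citet{kinahan2024}.

\begin{definition}\label{def:comp}
A \ki\ $\hi$ satisfies the \emph{completion}, written $\hi\models\kci$, if
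\begin{enumerate}
\item $\hi$ satisfies $\prule=\{\rbf\supset\bigvee\rh\mid r\in\pro\}$,
\item $\hi$ is saturated, and
\item for each $a\in\hi$ with $\OB{\hi\setminus\{a\}}\not\models a$, some $r\in\pro$
has $\hi\models\rbf$ and $\rh\cap\hi=\{a\}$.
\end{enumerate}
We then call $\hi$ a \emph{candidate}. A candidate is \emph{spurious} if no MKNF
model of $\K$ induces it.
\end{definition}

The \emph{reduct} $\pro^{\hi}$ consists of the implications
$\bigwedge\prb\supset\bigvee\rh$ for the rules $r$ with $\nrb\cap\hi=\emptyset$.
Note that $\hi\models\pro^{\hi}$ if and only if $\hi\models\prule$. A \emph{witness}
for $\hi$ is a saturated set $J\subsetneq\hi$ with $J\models\pro^{\hi}$. The next
lemma is in essence due to \citet{motik2010}.

\begin{lemma}\label{lem:witness}
A \ki\ is induced by an MKNF model of $\K$ if and only if it is saturated,
satisfies $\prule$, and has no witness.
\end{lemma}

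\begin{proof}
For saturated $S$, the set $M_S$ of all models of $\OB{S}$ is nonempty and induces
$S$. Any nonempty set of models of $\pi(\ont)$ induces a saturated set $S$ and is
contained in $M_S$. If $M'$ induces $J$ and $M$ induces $\hi$, then $(M',M)$
satisfies $\pi(\K)$ exactly when $M'$ consists of models of $\pi(\ont)$ and
$J\models\pro^{\hi}$.

$(\Rightarrow)$ Let the MKNF model $M$ induce $\hi$. By the above, $\hi$ is
saturated and satisfies $\prule$. For a witness $J$ we would have
$M_J\supsetneq M_{\hi}\supseteq M$, and $(M_J,M)$ would satisfy $\pi(\K)$. Hence
there is no witness.

$(\Leftarrow)$ The pair $(M_{\hi},M_{\hi})$ satisfies $\pi(\K)$. Suppose that
$(M',M_{\hi})$ does too, where $M'\supseteq M_{\hi}$. Then $M'$ induces a saturated
$J\subseteq\hi$ with $J\models\pro^{\hi}$. As there is no witness, $J=\hi$, and so
$M'\subseteq M_{\hi}$. Thus $M_{\hi}$ is an MKNF model.
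\end{proof}

\subsection{Loop Formulas}

For any $L\subseteq\KA$, consider the formula of \citet{lee2003},
\[
 \psi(L)\;=\;\bigvee L\ \supset
 \bigvee_{\substack{r\in\pro,\ \rh\cap L\neq\emptyset\\ \prb\cap L=\emptyset}}
 \Big(\rbf\wedge\bigwedge_{a\in\rh\setminus L}\neg a\Big).
\]
\citet{kinahan2024} require $\hi$ to satisfy $\psi(L)$ for each loop $L$, unless
$\OB{\hi\setminus L}\models\bigvee L$. This exemption is too wide, because a
disjunction can be known while none of its disjuncts is.

\begin{example}
Let $\pi(\ont)=a\vee b$ and $\pro=\{a\leftarrow b.\ \ b\leftarrow a.\}$. The set
$\hi=\{a,b\}$ is a candidate, and it satisfies $\psi(\{a\})$ and $\psi(\{b\})$. The
loop $\{a,b\}$ is exempt, since $\OB{\emptyset}\models a\vee b$. Yet $\emptyset$ is a
witness, so no MKNF model induces $\hi$. Theorem~2 of \citet{kinahan2024} therefore
does not hold as stated.
\end{example}

The remedy is to ask that a single atom of $L$ be entailed, as is done for the
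unfounded sets of \citet{ji2017} and \citet{killen2021}. For Horn ontologies this
changes nothing. We also make the family of loops a parameter.

\begin{definition}
The \emph{loop formulas} of a family $\fam$ of subsets of $\KA$, with respect to
$\hi$, are
\[
 \kli=\{\psi(L)\mid L\in\fam,\ \OB{\hi\setminus L}\not\models a\text{ for every }a\in L\}.
\]
A set $L$ \emph{rejects} $\hi$ if $\hi\not\models\K_{\{L\}}(\hi)$. The family $\fam$
is \emph{sufficient} for $\K$ if, for every \ki\ $\hi$,
\[
 \hi\models\kci\wedge\kli\quad\text{if and only if}\quad
 \text{some MKNF model of $\K$ induces $\hi$.}
\]
\end{definition}

The next lemma is a hybrid version of the link between loop formulas and unfounded
sets \citep{leone1997,lee2005}. It shows that rejection depends only on $L\cap\hi$.

\begin{lemma}\label{lem:reject}
Let $\hi$ be saturated and satisfy $\prule$.
\begin{enumerate}
\item A set $L\subseteq\KA$ rejects $\hi$ if and only if $\hi\setminus L$ is a
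witness for $\hi$.
\item If no set $\hi\setminus\{a\}$ is a witness for $\hi$, then $\hi$ is a candidate.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J=\hi\setminus L$. First, $J\neq\hi$ exactly when $\hi\models\bigvee L$.
Second, $\OB{J}$ is consistent and entails no atom of $\KA\setminus\hi$. Hence $J$ is
saturated exactly when $\OB{J}$ entails no atom of $L$. Third,
$J\not\models\pro^{\hi}$ exactly when some rule $r$ has $\hi\models\rbf$,
$\prb\cap L=\emptyset$ and $(\rh\setminus L)\cap\hi=\emptyset$. The head of such a
rule meets $L$, because $\hi\models\prule$. So $J\not\models\pro^{\hi}$ exactly when
$\hi$ satisfies the consequent of $\psi(L)$. These three equivalences give claim~1.

If condition~3 of Definition~\ref{def:comp} fails for an atom $a$, then $\{a\}$
rejects $\hi$. Claim~2 thus follows from claim~1.
\end{proof}

By Lemmas~\ref{lem:witness} and~\ref{lem:reject}, a \ki\ induced by an MKNF model is
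a candidate, and no set rejects it. Consequently, \emph{a family is sufficient if
and only if every spurious candidate is rejected by one of its members}. To pass
from arbitrary sets to loops, we adapt the component argument of \citet{lin2004}.

\begin{lemma}\label{lem:component}
If $L$ rejects a candidate $\hi$, then some component of $L$ is a loop and rejects
$\hi$.
\end{lemma}

\begin{proof}
Among the components of $L$ that meet $\hi$, choose $C$ so that no other one is
reachable from $C$ within $L$. Put $J=\hi\setminus L$ and $J'=\hi\setminus C$. Then
$J$ is a witness, $J\subseteq J'\subsetneq\hi$, and no edge leads from $C$ to
$J'\setminus J$. We show that $J'$ is a witness.

Suppose that $J'$ is not saturated. Then $\OB{J'}\models a$ for some $a\in\hi\cap C$.
Take a minimal $S\subseteq J'$ with $\OB{S}\models a$. As $J$ is saturated, $S$
contains an atom $b\notin J$. Since $\OB{S}$ is consistent, there is an edge from $a$
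to $b$, a contradiction.

Suppose that $J'$ violates the implication of $\pro^{\hi}$ that comes from a rule
$r$. Since $\hi$ satisfies it, $\rh$ meets $C$. Since $J$ satisfies it, $\prb$ meets
$J'\setminus J$. This again gives an excluded edge. Hence $J'$ is a witness, and $C$
rejects $\hi$.

Finally, suppose that $C=\{a\}$ with no edge from $a$ to itself. As $J'$ is
saturated, the completion provides a rule $r$ with $\hi\models\rbf$ and
$\rh\cap\hi=\{a\}$. We have $a\notin\prb$, so $J'\not\models\pro^{\hi}$, a
contradiction. Thus $C$ is a loop.
\end{proof}

\begin{theorem}\label{thm:all}
For every HMKNF-KB $\K$, the family $\lk$ is sufficient.
\end{theorem}

\begin{proof}
A spurious candidate $\hi$ has a witness $J$, and is therefore rejected by
$\hi\setminus J$. By Lemma~\ref{lem:component}, it is also rejected by a loop.
\end{proof}

\subsection{Small Sufficient Families}

Lemma~\ref{lem:reject} suggests a trade-off. A random set rejects a spurious
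candidate $\hi$ with probability at least $2^{-|\hi|}$, so small candidates can be
rejected in bulk. Large candidates are few and can be treated one at a time. The two
costs balance at size $k$. To show that nothing better is possible, we need many
candidates of which no two are rejected by the same set.

\begin{definition}
A \emph{template} of size $t$ on a set $B$ is a list of pairs $(J_i,X_i)$,
$1\le i\le t$, with $J_i\subsetneq X_i\subseteq B$, such that
\begin{enumerate}
\item $X_i\not\subseteq X_j$ whenever $i\neq j$, and
\item each $W\subseteq B$ satisfies $W\cap X_i=J_i$ for at most one $i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tree}
For all sufficiently large $n$, an $n$-element set has a template of size at least
$N_n/8-1$.
\end{lemma}

\begin{proof}
Take a complete binary tree of depth $k$, which has $N$ leaves. Label its inner nodes
from the root downwards. Each receives, by a fresh random choice, a uniform element
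among those not used at its ancestors. For a leaf $u$, let $X_u$ be the set of the $k$
labels on the path to $u$. Let $J_u$ be the set of labels at which this path turns
right. A set $W$ satisfies $W\cap X_u=J_u$ for only one leaf, namely the one reached
by turning right exactly at the labels in $W$.

Put $f=n-k$, so that $n/5\le f\le k/3$. Given $u$ and $0\le j<k$, there are $2^j$
leaves $v\neq u$ whose paths share exactly $k-j$ inner nodes with that of $u$. Given
the shared labels, the other labels on the two paths form independent uniform
$j$-subsets of a set of size $f+j$. The expected number of $v\neq u$ with $X_v=X_u$
is therefore
\[
 \sum_{j<k}s_j,\qquad\text{where } s_j=2^j\Big/\binom{f+j}{j}.
\]
Here $s_0=1$, and $s_k\le1$ by the choice of $k$. The ratio
$s_{j+1}/s_j=2(j+1)/(f+j+1)$ increases with $j$. It is at most $2/3$ if $j+1\le f/2$,
and at least $4/3$ if $j+1\ge2f$. Hence $s_j\le(2/3)^j$ for $j\le f/2$, and
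$s_j\le(3/4)^{k-j}$ for $2f\le j\le k$. Since the ratio increases, each term in between
is at most
\[
 \max\{s_{\lfloor f/2\rfloor},s_{2f}\}\le\max\{(2/3)^{\lfloor f/2\rfloor},(3/4)^f\}.
\]
The sum is thus at most $3+3+o(1)\le7$.

It follows that some labeling has at most $8N$ ordered pairs $(u,v)$ with $X_u=X_v$,
counting those with $u=v$. By the Cauchy--Schwarz inequality, the sets $X_u$ then take
at least $N^2/(8N)$ values. Keep one leaf for each value, and discard the rightmost
leaf, which is the only one with $J_u=X_u$. Distinct $k$-sets are incomparable, so the
remaining pairs form a template.
\end{proof}

\begin{lemma}\label{lem:realize}
Given a template of size $t\ge2$ on $b$ elements and $m\ge1$, there is a normal logic
program with $mb+2$ atoms for which every sufficient family has at least $t^m$ members.
For a fixed template, the program has $O(m)$ occurrences of atoms.
\end{lemma}

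\begin{proof}
The atoms are $g$, $h$ and those of $m$ disjoint copies of $B$. The program has the
rule $h\leftarrow g$ and, in each copy and for each $i$, the rules
\begin{align}
 &a\leftarrow\neg(B\setminus X_i) &&\text{for }a\in J_i,\label{eq:seed}\\
 &a\leftarrow h,\neg(B\setminus X_i)\quad\text{and}\quad
  g\leftarrow a,\neg(B\setminus X_i) &&\text{for }a\in X_i\setminus J_i.\notag
\end{align}
Choose an index $i_c$ for each copy $c$. Let $X$ and $J$ be the unions of the sets
$X_{i_c}$ and $J_{i_c}$ respectively, each taken in its own copy, and put
$\hi=X\cup\{g,h\}$.

By the first template condition, the rules of copy $c$ that contribute to $\pro^{\hi}$
are those with $i=i_c$. So the reduct says that the atoms of $J$ are true and that the
atoms of $\hi\setminus J$ are all equivalent. Hence $\hi\models\prule$, and $J$ is the
only witness for $\hi$. As $|\hi\setminus J|\ge2$, Lemmas~\ref{lem:witness}
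and~\ref{lem:reject} show that $\hi$ is a spurious candidate.

If $L$ rejects $\hi$, then $\hi\setminus L=J$. The complement $W$ of $L$ then satisfies
$W\cap X_{i_c}=J_{i_c}$ in each copy $c$. By the second template condition, $L$
determines every $i_c$. The $t^m$ candidates therefore need distinct sets.
\end{proof}

We can now state the main result. Recall that $N_n=\Theta(\gamma^n/n^{\theta})$.

\begin{theorem}\label{thm:main}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item Every HMKNF-KB $\K$ with $n$ atoms has a family $\fam\subseteq\lk$ of at most
$17N_n$ loops such that, for every \ki\ $\hi$, we have $\hi\models\kci\wedge\kli$ if and
only if some MKNF model of $\K$ induces $\hi$.
\item For some normal logic program with $n$ atoms, every sufficient family, of loops or
of arbitrary sets, has $\Omega(N_n)$ members.
\item For each fixed $0<\varepsilon<1$, some normal logic program with $n$ atoms and
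$O(n)$ occurrences of atoms has only sufficient families with
$\Omega((\gamma-\varepsilon)^n)$ members. Here the implied constants depend on
$\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Draw $3N$ subsets of $\KA$ independently and uniformly. Let $\hi$ be a spurious
candidate of size $k-i$, where $i\ge0$, and let $J$ be a witness for it. A drawn set $L$
has $\hi\setminus L=J$ with probability $2^i/N$. So $\hi$ escapes rejection by all drawn
sets with probability at most $e^{-3\cdot2^i}$. By Lemma~\ref{lem:count}, the expected
number of spurious candidates of any size that escape is less than
\[
 3N+8N\sum_{i\ge0}4^ie^{-3\cdot2^i}<4N.
\]
Fix a draw for which at most $4N$ escape. Let $\fam$ consist of
\begin{itemize}
\item one rejecting loop for each escaping candidate, as provided by
Theorem~\ref{thm:all};
\item all loops with at most $n/5$ atoms; and
\item all loops with more than $n/5$ atoms that are components of a drawn set.
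\end{itemize}
By Lemma~\ref{lem:component}, $\fam$ is sufficient. A set has at most four components
with more than $n/5$ atoms, so $|\fam|\le4N+N+12N$.

(2) Apply Lemma~\ref{lem:realize} with $m=1$ to the template of Lemma~\ref{lem:tree} on
$n-2$ elements. By Lemma~\ref{lem:count}, $N_{n-2}=\Theta(N_n)$.

(3) By Lemmas~\ref{lem:count} and~\ref{lem:tree}, for some fixed $b$ there is a template
on $b$ elements of size at least $\max\{2,(\gamma-\varepsilon)^b\}$. Apply
Lemma~\ref{lem:realize} with $m=\lfloor(n-2)/b\rfloor$. To reach exactly $n$ atoms, add
fewer than $b$ new atoms as facts. They join both $\hi$ and $J$ in the proof of that
lemma and leave the argument unchanged.
\end{proof}

The proof of Lemma~\ref{lem:realize} also works when the rule $h\leftarrow g$ is replaced
by the ontology $g\supset h$. The lower bounds thus hold for a rule base without positive
cycles, combined with a single inclusion axiom.

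\begin{example}\label{ex:elementary}
Non-elementary loops are essential to the upper bound. Take an atom $h$ and $m$ disjoint
blocks of $2d$ atoms each. Consider the logic program with the rules
\[
 h\leftarrow\neg h,\qquad h\leftarrow a,\qquad \textstyle\bigvee D\leftarrow h,
\]
where $a$ ranges over the atoms of the blocks and $D$ over the $(d+1)$-subsets of each
block.

A model of $\prule$ contains $h$ and at least $d$ atoms of each block. If a set contains
more than $d$ atoms of a block, then it meets each $D$ in that block at least twice. It
follows that the candidates are the $\binom{2d}{d}^m$ sets consisting of $h$ and exactly
$d$ atoms of each block. Each has $\emptyset$ as its only witness, so $L$ rejects a
candidate $\hi$ exactly when $L\supseteq\hi$. In particular, the single loop $\KA$ is
sufficient.

In an elementary loop $L$ with at least two atoms, each $a\in L$ has a rule $r$ with
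$\rh\cap L=\{a\}$. This is part of the condition that $\{a\}$ be outbound in $L$
\citep[Section~3.2]{gebser2011}. No proper superset of a candidate has this property.
Hence a sufficient family of elementary loops must contain every candidate. For any
$0<\varepsilon<1$ and a large enough fixed $d$, these are $\Omega((2-\varepsilon)^n)$
loops, although the program has linear size.
\end{example}

\subsection{Restricted Rule Bases}

The programs of Lemma~\ref{lem:realize} use both positive and negated body atoms. If
either kind is unavailable, fewer loops are needed. We use the skew Bollob\'as theorem
\citep{frankl1982,kalai1984}:
\begin{quote}
If $U_1,\dots,U_t$ are $a$-element sets and $V_1,\dots,V_t$ are $f$-element sets, with
$U_i\cap V_i=\emptyset$ for all $i$ and $U_i\cap V_j\neq\emptyset$ for all $i<j$, then
$t\le\binom{a+f}{f}$.
\end{quote}
We also use tilings of a row of $n$ cells by single squares and dominoes. Their number is
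a Fibonacci number between $\varphi^{n-1}$ and $\varphi^n$, and $\binom{n-s}{s}$ of them
have $s$ dominoes.

\begin{lemma}\label{lem:goldenup}
If no rule of $\K$ has a negated body atom, or if no rule has a positive body atom, then
$\K$ has a sufficient family of $O(n^5\varphi^n)$ loops.
\end{lemma}

\begin{proof}
Fix a witness $J$ for each spurious candidate $\hi$. Call
$(a,y,f)=(|J|,|\hi\setminus J|,n-|\hi|)$ the \emph{type} of $\hi$. There are at most
$(n+1)^2$ types. We describe two ways to reject all spurious candidates of one type.

For the first, form a random set by including each atom independently with probability
$q=y/(a+y)$. It rejects a given candidate of the type with probability at least
\[
 q^y(1-q)^a\ \ge\ \frac{1}{(n+1)\binom{a+y}{y}},
\]
because $y$ is a most likely value of the binomial distribution with parameters $a+y$ and
$q$. With $n(n+1)\binom{a+y}{y}$ independent sets, each candidate escapes with probability
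at most $e^{-n}<2^{-n}$. So some choice of that many sets rejects them all.

For the second, pick candidates $\hi_1,\hi_2,\dots$ of the type, each not rejected by the
sets chosen before it, for as long as possible. On picking $\hi_i$, with fixed witness
$J_i$, choose the two sets $\KA\setminus J_i$ and $V_i=\KA\setminus\hi_i$. The first of
them rejects $\hi_i$, so the picked candidates are distinct. Let $i<j$.
\begin{itemize}
\item Without negation, the reduct does not depend on the candidate. If
$J_i\subseteq\hi_j$, then $J_i$ would be a witness for $\hi_j$, and $\KA\setminus J_i$
would reject $\hi_j$. Hence $J_i\cap V_j\neq\emptyset$.
\item Without positive bodies, every superset of $J_j$ satisfies $\pro^{\hi_j}$. The set
$\hi_i\cap\hi_j$ is saturated. It is a proper subset of $\hi_j$, as the two candidates are
distinct and of equal size. If $J_j\subseteq\hi_i$, it would be a witness for $\hi_j$, and
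$V_i$ would reject $\hi_j$. Hence $J_j\cap V_i\neq\emptyset$.
\end{itemize}
We also have $J_i\cap V_i=\emptyset$. The skew Bollob\'as theorem applies, with the order
reversed in the second case. It shows that at most $2\binom{a+f}{f}$ sets are chosen.

Let $s=\min\{y,f\}$. Since $a+2s\le n$, we have
$\binom{a+s}{s}\le\binom{n-s}{s}\le\varphi^n$. One of the two methods therefore uses at
most $n(n+1)\varphi^n$ sets. Take the union over all types, and replace each set by those
of its at most $n$ components that are loops. By Lemma~\ref{lem:component}, the result is
sufficient.
\end{proof}

A logic program without positive bodies needs no loop formulas at all. The next lemma
shows that an ontology alone can raise the requirement to the golden ratio.

\begin{lemma}\label{lem:goldenlow}
For all sufficiently large $n$, there are HMKNF-KBs with $n$ atoms and a propositional Horn
ontology for which every sufficient family has $\Omega(\varphi^n/n^3)$ members. The rules
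can be taken to be normal with no positive body atoms, or to be disjunctive with empty
bodies.
\end{lemma}

\begin{proof}
Let $B$ be a row of $b=n-1$ cells, regarded as atoms. Group the tilings of $B$ that have at
least one domino by their number of dominoes and by the sum of the dominoes' starting
positions. There are at most $b^3$ groups, so one of them has $t=\Omega(\varphi^n/n^3)$
members. For the $i$th tiling in this group, let $J_i$ be the set of its single squares,
let $Y_i$ be the set of left cells of its dominoes, and let $X_i=J_i\cup Y_i$.

Let $i\neq j$. At the first tile where the two tilings differ, one has a single square and
the other begins a domino. Hence no set $W$ has both $W\cap X_i=J_i$ and $W\cap X_j=J_j$.

We claim that also $J_i\not\subseteq X_j$. Otherwise, for each domino of tiling $j$,
starting at $p$ say, the cell $p+1$ lies in a domino of tiling $i$. That domino starts at
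$p$ or $p+1$. The right cells of distinct dominoes are not adjacent, so this assignment of
dominoes is injective, and hence bijective. The sums of starting positions agree, so no
domino is shifted. The tilings then coincide, a contradiction. In particular, for $t\ge2$
every $J_i$ is nonempty.

Take one more atom $h$, and let $\ont$ consist of the implications
\[
 \textstyle\big(\bigwedge J_i\wedge u\big)\supset v\qquad
 \text{for all $i$ and all }u,v\in Y_i\cup\{h\}.
\]
Put $\hi_i=X_i\cup\{h\}$. By the claim, only implications with index $i$ can have their
antecedent within $\hi_i$. So the saturated sets $Z$ with $J_i\subseteq Z\subseteq\hi_i$ are
exactly $J_i$ and $\hi_i$.

The normal rule base consists of the rules \eqref{eq:seed} for all $i$, together with
$h\leftarrow\neg B$. As the sets $X_i$ are incomparable and nonempty, its reduct for $\hi_i$
consists of the atoms of $J_i$. The disjunctive rule base consists of the facts $\bigvee D$
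for all $D\subseteq B\cup\{h\}$ that meet every $J_j$. A set satisfies these facts exactly
when it contains some $J_j$, since otherwise its complement is one of the sets $D$.

In both cases $\KA=B\cup\{h\}$, and a subset of $\hi_i$ satisfies $\pro^{\hi_i}$ exactly when
it contains $J_i$. Thus $J_i$ is the only witness for $\hi_i$. As $|\hi_i\setminus J_i|\ge2$,
the set $\hi_i$ is a spurious candidate. If $L$ rejects it, then $W=B\setminus L$ satisfies
$W\cap X_i=J_i$. So no set rejects two of these $t$ candidates.
\end{proof}

\begin{theorem}\label{thm:classes}
Fix which of the following may occur in rules: disjunctive heads, positive body atoms, and
negated body atoms. Leave ontologies unrestricted. Let $\ell(n)$ be the least number such
that every such HMKNF-KB with $n$ atoms has a sufficient family of at most $\ell(n)$ loops.
\begin{enumerate}
\item If both positive and negated body atoms may occur, then
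$\ell(n)=\Theta(\gamma^n/n^{\theta})$.
\item If neither disjunctive heads nor negated body atoms may occur, then $\ell(n)\le n$.
\item In all other cases, $\ell(n)$ is $\Omega(\varphi^n/n^3)$ and $O(n^5\varphi^n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Case~1 follows from Theorem~\ref{thm:main}, and case~3 from Lemmas~\ref{lem:goldenup}
and~\ref{lem:goldenlow}. In case~2, suppose that a spurious candidate exists, and let $J$ be
the intersection of all saturated sets satisfying $\prule$. This set is saturated. It
satisfies $\prule$ because the rules are definite, and it is contained in every witness.
Hence it is a witness for every spurious candidate, and $\KA\setminus J$ rejects them all.
By Lemma~\ref{lem:component}, the loops among the components of $\KA\setminus J$ are
sufficient.
\end{proof}

\section{Nogoods}

A conflict-driven solver represents constraints by \emph{nogoods}, which are sets of signed
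literals $\T v$ and $\F v$ that no solution may contain \citep{gebser2012}. Each rule $r$ has
a variable $\beta(r)$ that stands for its body. The assignment $A^{\hi}$ gives each atom its
value in $\hi$, and each $\beta(r)$ the value of $\rbf$ in $\hi$. The following are the loop
nogoods of \citet{kinahan2024}, which build on those of \citet{gebser2013}, with the repaired
condition on the ontology.

\begin{definition}
Let $L\subseteq\KA$, and let $r_1,\dots,r_m$ be the rules $r$ with $\rh\cap L\neq\emptyset$
and $\prb\cap L=\emptyset$. A \emph{loop nogood} of $L$ is a set
\[
 \{\T p,\sigma_1,\dots,\sigma_m\}\cup\{\F s\mid s\in S\}.
\]
Here $p\in L$, each $\sigma_i$ is $\F\beta(r_i)$ or $\T q$ for some
$q\in\mathit{head}(r_i)\setminus L$, and $S\subseteq\KA\setminus L$ is such that
$\OB{\KA\setminus(S\cup L)}$ entails no atom of $L$.
\end{definition}

\begin{proposition}\label{prop:nogoods}
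A set $L$ rejects a \ki\ $\hi$ if and only if $A^{\hi}$ contains a loop nogood of $L$. Hence,
for any sufficient family $\fam$, a candidate $\hi$ is induced by an MKNF model if and only
if $A^{\hi}$ contains no loop nogood of a member of $\fam$.
\end{proposition}

\begin{proof}
The literals $\T p,\sigma_1,\dots,\sigma_m$ can be chosen within $A^{\hi}$ exactly when
$\hi\not\models\psi(L)$. If $L$ rejects $\hi$, we may take $S=\KA\setminus(\hi\cup L)$.
Conversely, if $\F s\in A^{\hi}$ for all $s\in S$, then
$\hi\setminus L\subseteq\KA\setminus(S\cup L)$. So $\OB{\hi\setminus L}$ entails no atom of $L$.
\end{proof}

For a normal logic program we may always take $S=\emptyset$, which leaves at most $n$ nogoods
per loop. For large $n$, at most $17nN_n$ loop nogoods then suffice. In the presence of an
ontology, the bound on loops does not extend to individual nogoods.

\begin{example}
Take atoms $a$ and $b$ and a set $B$ of $2d$ further atoms. The rules are $a\leftarrow b$,
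$b\leftarrow a$, and $x\leftarrow\neg(B\setminus D)$ for each $d$-subset $D$ of $B$ and each
$x\in D$. The ontology says that any $d+1$ atoms of $B$ together imply $a$.

Each set $D\cup\{a,b\}$ is a spurious candidate whose only witness is $D$, and the loop
$\{a,b\}$ rejects all of them. Suppose that a loop nogood, formed from $L$ and $S$, excludes
$D\cup\{a,b\}$. Then $a\in L$ and $D\subseteq\KA\setminus(S\cup L)$. The latter set must not
entail $a$, so it has at most $d$ atoms of $B$ and determines $D$. Thus
$\binom{2d}{d}=\Theta(2^n/\sqrt n)$ loop nogoods are needed.
\end{example}

To benefit from Theorem~\ref{thm:main}, a hybrid solver should therefore store the sets $L$
and produce their nogoods on demand. The proof of Proposition~\ref{prop:nogoods} does this
with at most $n$ entailment tests per set.

\section{Conflict-Driven Solving}

The family in Theorem~\ref{thm:main} was defined by reference to all spurious candidates. We
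now show that a solver can learn a sufficient family of the same order from its own
conflicts. We assume that the entailment tests on $\OB{S}$ are decidable.

\subsection{Main Procedure}

The outer loop is the lazy scheme of \citet{lin2004}. Only step~4 is new. It pads the
unfounded set $\hi\setminus J$ with false atoms before learning it.

\medskip
\noindent{\bf Algorithm 1:} \emph{PaddedLearning}
\begin{enumerate}
\item Set $\fam\leftarrow\emptyset$.
\item Search for a \ki\ $\hi$, not yet output, with $\hi\models\kci\wedge\kli$. If there is
none, stop.
\item If $\hi$ has no witness, output $\hi$ and return to step~2. Otherwise choose a witness
$J$.
\item Draw a subset $R$ of $\KA\setminus\hi$ uniformly at random, add $(\hi\setminus J)\cup R$
to $\fam$, and return to step~2.
\end{enumerate}

The learned sets need not be loops, and no dependency graph is consulted. Step~2 can be
carried out by conflict-driven search. For a normal rule base, step~3 takes $O(n^2)$
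entailment tests. Starting from $\emptyset$, we repeatedly add the atoms derived by
$\pro^{\hi}$ or entailed through the ontology. The result is the least saturated set
satisfying $\pro^{\hi}$, so either it is a witness or there is none. For a disjunctive rule
base with polynomial-time entailment, step~3 is an NP search problem.

\subsection{Number of Learned Sets}

The choices in steps~2 and~3 may depend in any way on $\K$ and on the run so far, though not
on future random draws. The following bound therefore holds for every search heuristic and
every method of finding witnesses.

\begin{theorem}\label{thm:solver}
\emph{PaddedLearning} terminates, outputs exactly the \ki s induced by MKNF models of $\K$,
and ends with a sufficient family $\fam$. For all sufficiently large $n$, the expected size
of $\fam$ is at most $8N_n=O(\gamma^n/n^{\theta})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reject}, the set added in step~4 rejects $\hi$. So no \ki\ is selected
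twice, and the procedure terminates. By Lemma~\ref{lem:witness}, a selected candidate is
output exactly when an MKNF model induces it, and such a candidate is never rejected. On
termination, every candidate has been output or is rejected by a member of $\fam$. This
proves the first sentence.

By Lemma~\ref{lem:count}, fewer than $3N$ executions of step~4 have $|\hi|>k$. Call the other
executions \emph{rounds}, and number them $1,\dots,\tau$. It remains to show that
$\E\tau\le5N$.

Let round $t$ have candidate $\hi_t$ and witness $J_t$. The set learned in this round is drawn
from the uniform distribution $p_t$ on
\[
 Q_t=\{L\subseteq\KA\mid\hi_t\setminus L=J_t\},\qquad |Q_t|=2^{n-|\hi_t|}.
\]
Let $w_t=p_1+\dots+p_t$, a measure of total mass $t$ on the subsets of $\KA$. Let
$\mathit{Rej}(\hi)$ be the family of all sets that reject $\hi$, and put
$x_t=w_{t-1}(\mathit{Rej}(\hi_t))$. Since $Q_t\subseteq\mathit{Rej}(\hi_t)$, we have
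$w_{t-1}(Q_t)\le x_t$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
 \tau^2\le2^n\sum_Lw_\tau(L)^2
 =2^n\sum_{t=1}^{\tau}\sum_L\big(2w_{t-1}(L)p_t(L)+p_t(L)^2\big)
 \le\sum_{t=1}^{\tau}2^{|\hi_t|}(2x_t+1).
\end{equation}

Next we show that $x_t$ is rarely large, because a candidate with a large value would probably
have been rejected already. For each spurious candidate $\hi$, maintain a number $Z(\hi)$,
initially $1$. It is frozen as soon as $\hi$ is selected in step~2. Until then, in each round
$t$ we put $q=p_t(\mathit{Rej}(\hi))$. We multiply $Z(\hi)$ by $0$ if the learned set rejects
$\hi$, and by $e^q$ otherwise. Given everything before the draw, this factor has expectation
$(1-q)e^q\le1$. The number of rounds is bounded, so the final value satisfies $\E Z(\hi)\le1$.
No set learned before round $t$ rejects $\hi_t$, so the final value of $Z(\hi_t)$ is $e^{x_t}$.

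Suppose that $|\hi_t|=k-i$. From $1+z\le e^z$ we get $x_t\le i+1+e^{x_t-i-2}$. Since
$(2i+3)2^{-i}\le3$, it follows that
\[
 2^{|\hi_t|}(2x_t+1)\le3N+2N\,2^{-i}e^{-i-2}Z(\hi_t).
\]
Insert this into \eqref{eq:energy} and take expectations. Each candidate occurs in at most one
round, and there are at most $8\cdot4^iN$ candidates of size $k-i$. Hence
\[
 (\E\tau)^2\le\E(\tau^2)\le3N\,\E\tau+16N^2e^{-2}\sum_{i\ge0}(2/e)^i\le3N\,\E\tau+9N^2,
\]
which implies $\E\tau\le5N$.
\end{proof}

By part~2 of Theorem~\ref{thm:main}, no procedure that ends with a sufficient family can
improve this worst-case bound by more than a constant factor. The padding cannot be omitted.
In Example~\ref{ex:elementary}, a procedure that learns only subsets of the current candidate
must learn every candidate, and so learns $\Omega((2-\varepsilon)^n)$ sets.

\section{Related and Future Work}

The closest work is that of \citet{kinahan2024}. The completion, the dependency graph, and the
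form of the loop formulas and nogoods for HMKNF-KBs are theirs, and Theorem~\ref{thm:all} is
their characterization with one condition corrected. \citet{wang2010} give loop formulas for
the related formalism of dl-programs. Neither work bounds the number of loop formulas needed.

For logic programs, \citet{lee2005} showed that loop formulas may be formed for arbitrary sets
of atoms. Elementary and proper loops \citep{gebser2005,gebser2011,ji2014,ji2015} are obtained
by structural tests on individual loops, whereas we choose the family as a whole.
\citet{lifschitz2006} proved, assuming $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$,
that normal programs do not in general have equivalent propositional formulas of polynomial
size. Our lower bounds concern loop formulas only, but they are unconditional and have matching
upper bounds.

Several of our tools come from combinatorics. Part~1 of Theorem~\ref{thm:main} uses the method
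of random choice with alterations \citep{alon2016}. The constant $\alpha$ also arises, from a
similar balance, in the write-once memories of \citet{rivest1982}. Golden-ratio growth and
Fibonacci-type constructions for systems of set pairs are known from the Sperner-type theorems
of \citet{korner1992} and \citet{gargano1993}, and the tilings in Lemma~\ref{lem:goldenlow}
follow that line of ideas.

Two questions seem most relevant to implementations. The first is whether an efficient learning
rule can come close to the smallest sufficient family of each given knowledge base.
Theorem~\ref{thm:solver} is a worst-case guarantee and gives no such assurance. The second is
how padding affects running time. A padded set can have longer nogoods and propagate less on
partial assignments, and we have not evaluated this experimentally. A solver may also keep the
unpadded set, since the proof of Theorem~\ref{thm:solver} bounds the number of executions of
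step~4 even when further spurious candidates are excluded.

\section{Conclusion}

We have given a characterization of the MKNF models of ground HMKNF-KBs by completion and loop
formulas that holds for all ontologies. In the worst case it needs
$\Theta(\gamma^n/n^{\theta})$ loops, with $\gamma=1.7087\ldots$, out of as many as $2^n-1$. The
base falls to the golden ratio when negation or positive bodies are excluded. Padding unfounded
sets at random lets a solver attain the general bound on learned sets in expectation, without a
dependency graph.

\end{document}
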